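# On the Cost of Learning the Names of Discontinuous Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how hard it is to identify a rigid *Categorial Dependency Grammar* (CDG) from its untyped dependency nets, which show every link of a parse and hide only the names. Let $d$ be the number of words that can be distant subordinates and $B(d)$ the $d$-th Bell number. On some grammars of size $O(d)$, every learner can be forced to make $B(d-4)-1$ mind changes. We give an algorithm that meets this bound up to a polynomial factor. Other grammars of size $O(d)$ have $d^{(1-o(1))d}$ nets, each of which is an indispensable example. The unification algorithm proposed for this problem in 2004 is incorrect. It becomes correct, with linear cost, for grammars without anchors and for the later calculus with potentials.

## 1 Introduction

A categorial grammar is *rigid* if it gives each word at most one type. When such a grammar is learned from unlabelled parses, what remains to be found is which positions in the lexicon bear the same name. The classical answer is unification: two positions get the same name when the data connect them. For classical categorial grammars this succeeds after at most linearly many revisions (Buszkowski and Penn (1990), Kanazawa (1998)). The method also applies to Lambek grammars (Bonato and Retoré (2013)). It rests on the principle that identifying two names never destroys a parse.

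The CDGs of Dikovsky (2004) add discontinuous dependencies to classical categorial grammars. Béchet, Dikovsky, Foret and Moreau (2004) introduced untyped dependency nets for them and gave two arguments for the learnability of rigid CDGs from nets. The first establishes finite elasticity by counting the partitions of the positions in the lexicon. The second is a unification algorithm $\phi_1$, which visits only linearly many of these partitions. We ask which of the two counts reflects the real cost of learning.

The later work that we know addresses other questions. The negative results of Béchet, Dikovsky and Foret (2010) and Béchet and Foret (2024) come from iterated types, and their algorithms read labelled structures. The hardness results of Costa Florêncio and Fernau (2012) concern the time needed to find a consistent classical grammar. We know of no superpolynomial lower bound on mind changes, or on the number of examples, for rigid CDGs learned from nets.

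In this paper we show that the search through partitions cannot be avoided. Distant dependencies with the same name block one another, so the equality of two names may show only in the *absence* of certain nets. We use this to arrange all partitions of $m$ names in one strict chain of languages, with grammars of size $O(m)$. Our lower bounds are unconditional, and they use only finite languages and types without optional or iterated arguments. They concern the calculus exactly as defined by Béchet et al. (2004). We then give a correct algorithm with a matching bound, and two settings in which unification suffices.

## 2 Categorial Dependency Grammars

We recall the definitions of Béchet et al. (2004).

### 2.1 Syntactic types

An elementary category $C$ gives the *positive* valencies ${\nwarrow}C$, ${\nearrow}C$, the *loose negative* valencies ${\swarrow}C$, ${\searrow}C$, and the *anchored negative* valencies $\#({\swarrow}C)$, $\#({\searrow}C)$.

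**Definition 1** *A* category *has the form $[\alpha_k\backslash\cdots\backslash\alpha_1\backslash\gamma/\beta_1/\cdots/\beta_l]$. The* head *$\gamma$ is an elementary category or a negative valency. An* argument *is one of the following:*

- *a local argument $C$, $C^?$, $C^+$ or $C^*$;*
- *an anchored negative valency;*
- *a positive valency, ${\nwarrow}C$ on the left or ${\nearrow}C$ on the right.*

*The head and the arguments are the* slots *of the category.*

The elementary category in a slot is its *name*. It is a *left distant* name in ${\nwarrow}C$, ${\swarrow}C$ and $\#({\swarrow}C)$, a *right distant* name in their mirror images, and a *local* name otherwise. No rule compares names of different sorts, so we take the three sorts to be disjoint.

The *modes* of $C$, $C^?$, $C^+$, $C^*$ are respectively $\{1\}$, $\{0,1\}$, $\{1,2,\dots\}$, $\{0,1,\dots\}$. These four sets are closed under intersection.

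### 2.2 Grammar definition

A rigid CDG has a finite set of words, each with one category, and a root category $S$. Its *size* $s$ is the total number of slots in the lexicon. We write $d$ for the number of words with a negative head.

**Definition 2** *The following rules and their mirror images apply to any factor of a string of categories.*

**L.** $C\,[C\backslash\alpha]\vdash\alpha$, *for $C$ elementary.*

**A.** $\#(v)\,[\#(v)\backslash\alpha]\vdash v\,\alpha$.

**D.** $({\swarrow}C)\,\Gamma\,[{\nwarrow}C\backslash\alpha]\vdash\Gamma\,\alpha$, *provided that none of ${\swarrow}C$, $\#({\swarrow}C)$, ${\nwarrow}C$ occurs as a subcategory in $\Gamma$.*

*An argument $C^?$, $C^+$ or $C^*$ absorbs adjacent categories $C$ one at a time, as in* **L**, *and is then discarded. The number absorbed must belong to its mode.*

The left and right arguments of a word are used independently of each other.

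### 2.3 Untyped dependency nets

**Definition 3** *The* (untyped) net *of a derivation of $S$ consists of the sentence, the slots of its words without their contents, a mark on the head of the root word, and the links. Each local, anchoring or distant step contributes a link of that kind, from the argument slot used to the head slot of the other word. $\mathcal{UNL}(G)$ is the set of nets of $G$.*

By the valencies *of a word* we mean its positive arguments, and its head if that is negative. We read ${\swarrow}$ and ${\nearrow}$ as opening brackets, and ${\nwarrow}$ and ${\searrow}$ as closing brackets.

**Lemma 4** *In every derivation of $S$:*

1. *The arguments on one side of a word are used from the outermost inwards. A word receives a link only after all its arguments have been used. An anchored head is anchored before it receives its distant link.*
2. *If $\lambda\neq\mu$ are distant links with the same name, and an end of $\mu$ lies strictly between the ends of $\lambda$, then $\mu$ is made before $\lambda$.*
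3. *If no word has two valencies with the same name, then the distant links of each name are the bracket matching of the valencies of that name.*

**Proof:** (1) is read off the rules. For (2), both ends of $\mu$ remain in the string and display the name until $\mu$ is made, so until then the proviso of **D** forbids $\lambda$. For (3), the links of one name pair each opening bracket with a later closing bracket. Two of them cannot cross, since by (2) each would precede the other. There is only one such pairing. ∎

## 3 Learnability, mind changes and tell-tales

We use the model of Gold (1967). All target languages are nonempty.

**Definition 5** *A* text *for $L$ is an infinite sequence whose range is $L$. A* learner *maps finite sequences of nets to grammars. It* identifies *$L$ if, on every text for $L$, its outputs are eventually one fixed grammar for $L$. A* mind change *is a step at which the output changes. A* tell-tale *for $L$ in a class (Angluin (1980)) is a finite $Z\subseteq L$ such that no language $L'$ of the class satisfies $Z\subseteq L'\subsetneq L$.*

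Unless stated otherwise, the class consists of the net languages of rigid CDGs. The following facts are standard (see Blum and Blum (1975), Angluin (1980), Luo and Schulte (2006)). They hold whether or not the learner is computable.

**Lemma 6** *Let $\phi$ identify every language of a class.*

1. *If $L_1\subsetneq\dots\subsetneq L_r$ are in the class, then $\phi$ makes at least $r-1$ mind changes on some text for $L_r$.*
2. *Suppose that after a sequence $\sigma$ of nets of $L$, $\phi$ outputs a grammar for $L$ and keeps it whatever nets of $L$ follow. Then the nets in $\sigma$ form a tell-tale for $L$.*

**Proof:** (1) Present a text for $L_1$ until $\phi$ is right, continue with a text for $L_2$ until it is right again, and so on. (2) Otherwise $\sigma$ extends to a text for some $L'\subsetneq L$ in the class, and $\phi$ fails on that text. ∎

## 4 Unification does not learn rigid CDGs

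**Definition 7** *Let $Z$ be a nonempty set of nets of a rigid CDG. The rigid grammar $\mathrm{mgu}(Z)$ has the words and slots seen in $Z$, filled as follows.*

- *The kind and polarity of a slot are those shown by its links. An anchoring argument has the polarity of the heads it anchors. A slot with no link is local.*
- *A local argument has the least mode that contains all its observed numbers of links.*
- *Form a graph on the lexical slots and one more vertex $S$. Join two slots if they are linked somewhere in $Z$, and join the root heads to $S$. The names are the connected components, the component of $S$ being the root category.*

*A* quotient *of a grammar is obtained by identifying some left distant names with one another, and some right distant names with one another.*

The grammar $\mathrm{mgu}(Z)$ is the one that $\phi_1$ is designed to compute.

**Example 8** Let $G$ be given by

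$$a\mapsto{\swarrow}A,\qquad b\mapsto[{\swarrow}A'/{\nearrow}Y],\qquad y\mapsto\#({\searrow}Y),\qquad v\mapsto[{\nwarrow}A\backslash\#({\searrow}Y)\backslash{\nwarrow}A'\backslash S],$$

and let $\bar G$ be its quotient by $A=A'$.

In either grammar a sentence contains exactly one $v$, hence one $y$, hence one $b$, hence one $a$. The word $v$ is last, and $b$ precedes $y$. The word $b$ can be taken only after it has taken $y$, and so only after $v$ has used its first argument. The four steps are therefore forced: $v$ takes $a$, $v$ anchors $y$, $b$ takes $y$, $v$ takes $b$.

In $G$ these steps succeed on $abyv$, $bayv$ and $byav$. In $\bar G$ they succeed on the last two only, because in $abyv$ the head of $b$ blocks the first step.

**Corollary 9** *The algorithm $\phi_1$ does not identify all rigid net languages.*

**Proof:** The three nets have the same links between lexical slots, with the same kinds, directions and multiplicities. So $\phi_1$ returns the same grammar on $\mathcal{UNL}(\bar G)$ as on $\mathcal{UNL}(G)$, although these languages differ. ∎

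This refutes Theorem 20 of Béchet et al. (2004). Its proof assumes that a grammar satisfying the inferred equalities generates all nets of the inferred grammar. Their results on finite elasticity and on strings do not use this assumption.

## 5 Lower bounds for all learners

### 5.1 A chain through all partitions

**Definition 10** *For $m\ge1$, the grammar $G_m$ has the following lexicon, where $1\le i\le m$:*

$$\begin{array}{ll}
k\mapsto\#({\swarrow}K) & k'\mapsto\#({\searrow}K')\\
e_0\mapsto E_0 & e_i\mapsto[E_i/E_{i-1}/\#({\swarrow}K)]\\
c_0\mapsto C_0 & c_i\mapsto[{\nwarrow}K\backslash C_i/C_{i-1}/{\nearrow}K']\\
r_0\mapsto R_0 & r_i\mapsto[R_i/R_{i-1}/\#({\searrow}K')]\\
a_i\mapsto[\#({\swarrow}A_i)/C_i] & t_i\mapsto[T_i/R_i/\#({\swarrow}A_i)/E_i]\\[6pt]
x\mapsto\#({\swarrow}X) & y\mapsto\#({\searrow}Y)\\
f_0\mapsto[F_0/{\nearrow}Y] & f_i\mapsto[F_{i-1}\backslash{\nwarrow}A_i\backslash T_i\backslash F_i]\quad(i<m)\\
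 & u_i\mapsto[{\nwarrow}X\backslash{\nwarrow}A_i\backslash T_i\backslash U/F_{i-1}]\\
v_0\mapsto[\#({\swarrow}X)\backslash V_0] & v_i\mapsto[{\nwarrow}A_i\backslash\#({\swarrow}X)\backslash U\backslash T_i\backslash V_{i-1}\backslash V_i]\\
h\mapsto[\#({\searrow}Y)\backslash S\backslash S] & g\mapsto[{\nwarrow}X\backslash\#({\searrow}Y)\backslash V_m\backslash S]
\end{array}$$

*For a partition $\pi$ of $\{1,\dots,m\}$, write $i\sim j$ if $i$ and $j$ are in the same class. The quotient $G_m/\pi$ identifies $A_i$ with $A_j$ whenever $i\sim j$.*

These grammars have $d=m+4$ and $s\le31m+18\le31d$.

The upper half of the lexicon prevents $a_j$ from standing in for $a_i$ when $i\sim j$, so that no link ever reveals $\pi$. The lower half makes the possible orders of steps compare two vectors lexicographically.

We code $\pi$ by the vector $p(\pi)=(p_1,\dots,p_m)$, where $p_i$ is the least element of the class of $i$. This code is injective. For $p,q\in\{1,\dots,m\}^m$, write $q\prec p$ if $q_i<p_i$ at the *largest* index $i$ where they differ. This is a strict total order.

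Define the *blocks* $\tau_i$, the *cells* $\kappa_{i,j}$ and the sentences $w_q$ by

$$\begin{aligned}
\tau_i&=t_i\;\;e_i\,k\cdots e_1\,k\,e_0\;\;a_i\;\;c_i\cdots c_1\,c_0\;\;r_i\,k'\cdots r_1\,k'\,r_0,\\
\kappa_{i,j}&=\tau_i\;\;\tau_j\,u_j\;\;\tau_{j-1}\cdots\tau_1\,f_0\,f_1\cdots f_{j-1}\;\;x\,v_i,\\
w_q&=x\,v_0\;\;\kappa_{1,q_1}\cdots\kappa_{m,q_m}\;\;y\,g\;(y\,h)^{m-1}.
\end{aligned}$$

Each $w_q$ has length $O(m^3)$.

**Theorem 11** *There are nets $N_q$ over the sentences $w_q$, independent of $\pi$, such that for every $\pi$*

$$\mathcal{UNL}(G_m/\pi)=\{N_q\mid q\preceq p(\pi)\}.$$

**Corollary 12** *For every $d\ge5$ there is a rigid CDG with $d$ negative heads and size at most $31d$ on which every learner of rigid net languages makes at least $B(d-4)-1$ mind changes, for some text.*

**Proof:** Take $m=d-4$. The $B(m)$ languages in Theorem 11 are nonempty and form a strict chain. Apply Lemma 6. ∎

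We first find the nets that can occur, and then decide which of them are derivable.

**Lemma 13** *Every net of $G_m/\pi$ lies over some $w_q$, and its links are determined by $q$ alone.*

**Proof:** All negative heads in the lexicon are anchored. Take a derivation, and erase the positive arguments and the loose valencies from each line. The **D** steps become trivial and the **A** steps become ordinary applications. So the local and anchoring links form a parse tree for the productions

$$\begin{array}{lll}
S\to V_m\,y\,g\mid S\,y\,h, & V_0\to x\,v_0, & V_i\to V_{i-1}\,T_i\,U\,x\,v_i,\\
U\to T_j\,u_j\,F_{j-1}, & F_0\to f_0, & F_j\to T_j\,F_{j-1}\,f_j,
\end{array}$$

$$T_i\to t_i\,E_i\,a_j\,C_j\,R_i\qquad(j\sim i).$$

Here $E_i$, $C_j$ and $R_i$ each have one parse tree, with respective yields $e_ik\cdots e_1ke_0$, $\;c_j\cdots c_0$ and $r_ik'\cdots r_1k'r_0$.

We claim that $j=i$ in each use of the last production. The $T$-phrases are disjoint intervals. Let $(i_1,j_1),(i_2,j_2),\dots$ be their indices from left to right, and consider the first $n$ of them.

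- Each ${\nwarrow}K$ in these phrases takes its own $k$, which lies to its left. Hence $j_1+\dots+j_n\le i_1+\dots+i_n$.
- Each $k'$ in these phrases is taken by its own ${\nearrow}K'$, which lies to its left. This gives the opposite inequality.

As this holds for every $n$, the claim follows. Every $T_i$-phrase is thus $\tau_i$.

There are $m$ occurrences of $f_0$, hence $m$ occurrences of $y$. The sentence is therefore some $w_q$, and $q$ fixes the parse tree.

Now consider the following distant links:

- nested $K$-links and nested $K'$-links inside each block;
- an $X$-link to each $x$ from the next $u_j$, or from $g$ for the last $x$;
- nested $Y$-links from the occurrences of $f_0$ to those of $y$;
- in cell $i$, the link $\mathrm{out}(i)$ from $v_i$ to the $a_i$ of the first block;
- in cell $i$, for each $j\le q_i$, the link $\mathrm{in}(i,j)$ to the $a_j$ of the subsequent block $\tau_j$, starting at $u_j$ if $j=q_i$ and at $f_j$ if $j<q_i$.

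These links cover all valencies and join equal names. No two links of the same name cross, even if all the $A_i$ are identified. By Lemma 4(3), they are the only possible distant links, whatever $\pi$ is. ∎

Let $N_q$ be the net just described.

**Proof of Theorem 11:** Put $p=p(\pi)$. By Lemma 13, it remains to show that $N_q$ is derivable in $G_m/\pi$ exactly when $q\preceq p$.

*Necessity.* Fix a derivation of $N_q$, and write $\lambda<\mu$ if $\lambda$ is made before $\mu$. Lemma 4 gives three constraints.

(a) $\mathrm{out}(i)<\mathrm{in}(i+1,q_{i+1})$ for $i<m$. Indeed, $v_i$ anchors its $x$ after making $\mathrm{out}(i)$, and the $u$ of the next cell must take this $x$ before using its next argument.

(b) $\mathrm{out}(m)<\mathrm{in}(i,j)$ whenever $j<q_i$. Indeed, the following steps occur in order: $\mathrm{out}(m)$, the anchoring of the last $x$, the $X$-link of $g$, the anchoring of the first $y$, and the $Y$-link to this $y$. The other $Y$-links span this $y$ and so come later still. Finally, $f_j$ makes $\mathrm{in}(i,j)$ only after taking $F_{j-1}$. By induction on $j$, this is after the $Y$-link of the $f_0$ in its cell.

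(c) $\mathrm{in}(i,j)<\mathrm{out}(i)$ whenever $j\le q_i$ and $j\sim i$. Indeed, the two links then have the same name and the second spans the first.

Suppose $p\prec q$, and let $i$ be the largest index where they differ. Then $p_i<q_i$ and $p_i\sim i$. Moreover $q_l=p_l\sim l$ for all $l>i$. Hence

$$\mathrm{out}(m)<\mathrm{in}(i,p_i)<\mathrm{out}(i)<\mathrm{in}(i+1,q_{i+1})<\mathrm{out}(i+1)<\dots<\mathrm{out}(m),$$

where the sequence ends at its third term if $i=m$. This is impossible.

*Sufficiency.* Each block can be *prepared* in isolation. Anchor all its words $k$ and $k'$, and make the $K$-links and $K'$-links from the innermost outwards. Reduce the phrases $E_i$, $C_i$ and $R_i$. Let $a_i$ take $C_i$, and let $t_i$ take $E_i$ and anchor $a_i$. The block has become

$$[T_i/R_i]\;({\swarrow}A_i)\;R_i.$$

Once its loose valency is taken, it reduces to $T_i$.

Prepare all blocks, and let $v_0$ anchor its $x$. From now on, the names $A_j$ occur only at the ends of distant links not yet made. We use two operations on cell $i$.

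- *Receive$(i)$:* the word $u_{q_i}$ takes the $x$ that precedes the cell, then makes $\mathrm{in}(i,q_i)$. This is possible as soon as that $x$ has been anchored. The first link then spans no occurrence of $X$, and the second spans only $R_{q_i}$.
- *Send$(i)$:* the word $v_i$ makes $\mathrm{out}(i)$, then anchors the adjacent $x$. This is possible as soon as all links $\mathrm{in}(i,j)$ with $j\sim i$ have been made.

Suppose $q\preceq p$. Let $i_0$ be the largest index where $q$ and $p$ differ, with $i_0=0$ if $q=p$. Proceed as follows.

1. If $i_0>0$, perform Send$(i_0)$. This is possible because $q_{i_0}<p_{i_0}$, so no $j\le q_{i_0}$ is equivalent to $i_0$.
2. For $i=i_0+1,\dots,m$, perform Receive$(i)$ and Send$(i)$. Here $q_i=p_i$, so the only $j\le q_i$ equivalent to $i$ is $q_i$ itself.
3. Let $g$ take the last $x$. Anchor all the words $y$, and make the $Y$-links from the innermost outwards.
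4. In each cell $i$, let $f_1,\dots,f_{q_i-1}$ in turn use their three arguments. When $\mathrm{in}(i,j)$ is made, it spans only $R_j$.
5. For $i=1,\dots,i_0$, perform Receive$(i)$, followed by Send$(i)$ if $i<i_0$. All links $\mathrm{in}(i,j)$ are made before this Send.

All anchoring and distant links are now made. The remaining links are local and belong to the parse tree of Lemma 13, so they can be made bottom-up. This derives $N_q$. ∎

### 5.2 A language in which every net is indispensable

The bound above uses an unfavourable order of presentation. A variant of the construction shows that a favourable choice of examples need not help.

**Definition 14** *For $2\le n<m$, the grammar $G'_{m,n}$ keeps the upper half of the lexicon of $G_m$ and the words $x,y,f_0,g,v_{n+1},\dots,v_m$. Its other words are*

$$v'\mapsto[F_0\backslash\#({\swarrow}X)\backslash V_n],\qquad u'_j\mapsto[{\nwarrow}X\backslash{\nwarrow}A_j\backslash T_j\backslash U]\quad(1\le j\le n).$$

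Again $d=m+4$ and $s\le31d$.

**Theorem 15** *The language $L=\mathcal{UNL}(G'_{m,n})$ has exactly $n^{m-n}$ nets. For each $N\in L$, the set $L\setminus\{N\}$ is the net language of a quotient of $G'_{m,n}$.*

**Corollary 16** *There are rigid CDGs with $d$ negative heads and size at most $31d$ whose only tell-tale is their whole language, which has $d^{(1-o(1))d}$ nets.*

The corollary follows on taking $n=\lceil m/\log m\rceil$. Drawing a bound on data from a family of deletions is a familiar step (see, for instance, Kuriyama (2026)). Negative examples cannot replace any of these nets, since $L$ and $L\setminus\{N\}$ differ only at $N$.

**Proof of Theorem 15:** Let $\pi$ be a partition of $\{1,\dots,m\}$. The proof of Lemma 13 applies to $G'_{m,n}/\pi$, with the productions $V_n\to x\,f_0\,v'$ and $U\to T_j\,u'_j$. It leaves one possible net $N'_q$, independent of $\pi$, for each map $q:\{n+1,\dots,m\}\to\{1,\dots,n\}$. The sentence of this net is

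$$x\,f_0\,v'\;\prod_{i=n+1}^{m}\bigl(\tau_i\,\tau_{q_i}\,u'_{q_i}\,x\,v_i\bigr)\;y\,g.$$

Cell $i$ now has a single inner link $\mathrm{in}(i,q_i)$. We claim that $N'_q$ is derivable exactly when $i\not\sim q_i$ for some $i$.

Constraints (a) and (c) hold as before. We also have $\mathrm{out}(m)<\mathrm{in}(n+1,q_{n+1})$. Indeed, the $Y$-link follows $\mathrm{out}(m)$ as in (b), and only after it can $v'$ take $F_0$ and anchor the first $x$. If $i\sim q_i$ for all $i$, these constraints form a cycle.

Conversely, suppose $i_0\not\sim q_{i_0}$. Prepare the blocks and perform Send$(i_0)$. Perform Receive and Send in cells $i_0+1,\dots,m$. Let $g$ take the last $x$ and anchor $y$. Let $f_0$ take $y$, and let $v'$ take $F_0$ and anchor its $x$. Perform Receive and Send in cells $n+1,\dots,i_0-1$, then Receive$(i_0)$, and finish with the local links. This proves the claim.

For the partition into singletons, every $N'_q$ is therefore derivable. Given $q$, take the partition with classes $\{j\}\cup q^{-1}(j)$ for $j\le n$. Then $i\sim q'_i$ holds for all $i$ exactly when $q'=q$. So this quotient loses $N'_q$ and no other net. ∎

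## 6 A learning algorithm for rigid net languages

Unification does find everything except the partition of the distant names. In this section all four modes are allowed.

**Lemma 17** *Let $G$ be rigid, with parameters $s$ and $d$, and let $L=\mathcal{UNL}(G)$.*

1. *Along an increasing sequence of nonempty subsets of $L$, $\mathrm{mgu}$ takes at most $3s$ successive values. If the union of the sequence is $L$, the last value is $\mathrm{mgu}(L)$.*
2. *For nonempty $Z\subseteq L$, the grammar $H=\mathrm{mgu}(Z)$ has at most $B(d)$ quotients. One of them, $Q$, satisfies $Z\subseteq\mathcal{UNL}(Q)\subseteq L$.*

**Proof:** (1) Let $G$ have $n$ words. A new value requires a new word, a merging of components in the graph of Definition 7, or the growth of a mode. These occur at most $n$, $s$ and $2(s-n)$ times respectively. Each word, edge or multiplicity that contributes to $\mathrm{mgu}(L)$ is witnessed by a single net, which gives the second assertion.

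(2) Positive and anchoring arguments are obligatory, so each is linked in $Z$ to a negative head. Every distant name of $H$ is thus the name of a negative head. Hence there are at most $d$ such names, and at most $B(d)$ quotients.

Linked slots have equal names in $G$. So, on the words of $H$, the grammar $G$ results from $H$ by identifying names and enlarging modes. Let $Q$ perform only the identifications of distant names. The proviso of **D** then has the same effect in $Q$ as in $G$.

Identifying local names and enlarging modes preserves derivations, so $\mathcal{UNL}(Q)\subseteq L$. Conversely, a derivation in $G$ of a net of $Z$ can be repeated in $Q$. Its links join equal names, its multiplicities belong to the modes, its root has name $S$, and its provisos are unchanged. ∎

For a grammar $H$, fix effectively an order on its quotients and an enumeration $M_1,M_2,\dots$ of all possible nets over its words and slots. Membership of a net in a net language is decidable, since a sentence has finitely many derivations.

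On an input sequence of length $t$ whose set of nets is $Z$, the algorithm $\psi$ proceeds as follows.

1. Compute $H=\mathrm{mgu}(Z)$, with canonical names.
2. List the *candidates*, that is, the quotients $Q$ of $H$ with $Z\subseteq\mathcal{UNL}(Q)$.
3. For each candidate, compute its *trace*: the binary word of length $t$ whose $j$-th letter is $1$ exactly when $M_j\in\mathcal{UNL}(Q)$.
4. Return the candidate with the lexicographically least trace, breaking ties by the fixed order.

The last two steps are a form of the usual search for a minimal hypothesis in a finite family of recursive languages.

**Theorem 18** *Let $G$ be any rigid CDG with $L=\mathcal{UNL}(G)$ nonempty. Then $\psi$ identifies $L$ with fewer than $6sB(d)$ mind changes. Moreover, $L$ has a tell-tale of at most $3s+B(d)$ nets.*

**Proof:** *Convergence.* By Lemma 17 there is always a candidate, and eventually $H=\mathrm{mgu}(L)$. Later still, the candidates are exactly the quotients whose language contains $L$. By Lemma 17(2) with $Z=L$, at least one of them generates $L$. For large $t$, its trace is strictly smaller than the trace of every candidate with a larger language. From then on, $\psi$ returns the first quotient that generates $L$.

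*Mind changes.* There are at most $3s$ periods during which $H$ is constant. Consider one, and let $b\le B(d)$ be the number of quotients. The set of candidates shrinks at most $b-1$ times. Order all quotients by trace, and then by the fixed order. This ordering changes only when two equal traces become different, which happens at no more than $b-1$ steps. So the period contains at most $2b-1$ successive outputs, and the bound follows.

*Tell-tale.* Let $H=\mathrm{mgu}(L)$. Choose nets of $L$ one at a time, each changing the value of $\mathrm{mgu}$, until that value is $H$. This takes at most $3s$ nets. For each quotient $Q$ of $H$ with $L\not\subseteq\mathcal{UNL}(Q)$, add one net of $L\setminus\mathcal{UNL}(Q)$. Call the resulting set $Z$.

Let $L'$ be a rigid net language with $Z\subseteq L'\subseteq L$. Then $\mathrm{mgu}(L')=H$. By Lemma 17(2), $L'=\mathcal{UNL}(Q)$ for a quotient $Q$ of $H$. Since this language contains $Z$, it contains $L$. ∎

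We have $B(n)\le nB(n-1)$, and so $B(d)\le d^4B(d-4)$. For grammars of size at most $31d$, Corollary 12 and Theorem 18 therefore determine the worst-case number of mind changes up to a factor $O(d^5)$.

## 7 Unification suffices without anchors, or with potentials

Later work on CDGs uses a different calculus (Dekhtyar and Dikovsky (2008), Dekhtyar, Dikovsky and Karlov (2015)). A type there consists of a local category and a *potential*, which is a string of polarized valencies. Anchors are treated as local names.

We take the characterization of that calculus by independent projections as its definition. A string of types is accepted when its local categories reduce to $S$ and, for each distant name, the concatenated potentials are well bracketed. The distant links are the bracket matchings. A net has one slot for each valency of a potential. Definition 7 and Lemma 17(1) carry over to these nets.

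**Theorem 19** *Let $L$ be the nonempty net language of a rigid grammar $G$ of size $s$ in one of the following classes:*

(a) *the CDGs of Section 2 without anchored valencies;*

(b) *the CDGs with potentials.*

*Then $\mathrm{mgu}(L)$ generates $L$. Consequently, unification identifies $L$ with fewer than $3s$ mind changes, and $L$ has a tell-tale of at most $3s$ nets in its class.*

**Proof:** Put $H=\mathrm{mgu}(L)$.

(a) Without anchors, the links of a net form a tree on the word occurrences. Consider a derivation and an occurrence $z$ with negative head $v$. Deleting categories or arguments that take no part in a step cannot invalidate that step, because it neither breaks an adjacency nor violates the proviso of **D**. This has two consequences.

- The words of the subtree of $z$, taken alone in their original order, reduce to $v$.
- If the proper descendants of $z$ are deleted and $z$ is given the bare category $v$, the remaining steps still derive $S$.

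Let $z'$ be another word occurring in $L$ whose head in $G$ is $v$. In the second derivation, replace the bare $v$ by the words of a subtree of $z'$, and reduce these words first. We obtain a net of $L$ in which the slot that governed $z$ governs $z'$. So the heads of $z$ and $z'$ have the same name in $H$.

Every distant name of $H$ is the name of a head. Hence $G$ identifies no two of them, and the quotient in Lemma 17(2) is $H$ itself.

(b) Take a net of $L$. Its local derivation is valid in $H$. Its distant links with a given $H$-name cover all valencies of that name. They do not cross, because they share a $G$-name. They are therefore the bracket matching for that $H$-name, and $H$ generates the net.

Conversely, let $H$ generate $N$. The local derivation of $N$ is valid in $G$. The valencies of each $G$-name form a shuffle of well-bracketed words, which is well bracketed. So $L$ contains a net $N'$ with the same sentence and local links as $N$. By the previous paragraph, $H$ generates $N'$. Since $H$ is rigid, the sentence determines its distant links. Thus $N=N'\in L$.

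In both cases the bound on mind changes follows from Lemma 17(1). For the tell-tale, choose $Z\subseteq L$ with $|Z|\le3s$ and $\mathrm{mgu}(Z)=H$. Any language of the class between $Z$ and $L$ has the same $\mathrm{mgu}$, and so equals $L$. ∎

## 8 Conclusion and perspectives

The worst-case costs of learning rigid grammars from untyped nets are collected below. The lower bounds already hold with $s\le31d$.

| Class | Unification correct | Mind changes | Nets in a smallest tell-tale |
|---|---|---|---|
| CDGs of Section 2, lower bound | no | $\ge B(d-4)-1$ | $\ge d^{(1-o(1))d}$ |
| CDGs of Section 2, upper bound | no | $<6sB(d)$ | $\le3s+B(d)$ |
| Without anchors | yes | $<3s$ | $\le3s$ |
| With potentials | yes | $<3s$ | $\le3s$ |

In terms of size alone, both costs are $2^{\Theta(s\log s)}$ for the original calculus. Two of its features combine to produce this. Anchors can keep two subordinates with the same name from ever exchanging places, so that no net shows their names to be equal. The proviso of rule **D** nevertheless lets that equality forbid sentences. The calculus with potentials removes the second effect, and Theorem 19 shows that this change makes learning from nets linear in both measures.

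We have bounded the number of nets in a tell-tale, but not their length. We leave open whether that length has a computable bound in terms of $s$ for the original calculus.
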